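\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[round]{natbib}
\newtheorem{myTheorem}{Theorem}
\newtheorem{myDefinition}{Definition}
\newtheorem{myLemma}{Lemma}
\newtheorem{myCorollary}{Corollary}
\newcommand{\e}{\varepsilon}
\newcommand{\eb}{\bar\varepsilon}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ALLD}{\mathrm{ALLD}}
\newcommand{\GRIM}{\mathrm{GRIM}}
\newcommand{\TFT}{\mathrm{TFT}}
\newcommand{\WSLS}{\mathrm{WSLS}}

\begin{document}
\title{Invincible Strategies as Catalysts and Outcomes of Rare-Mutation Evolution in Noisy Iterated Prisoner's Dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A strategy of Iterated Prisoner's Dilemma (IPD) is invincible if no opponent can outscore it. Simulations suggest that such strategies help cooperation to evolve and then give way to win-stay lose-shift (WSLS). We prove conditions under which this happens, and conditions under which the invincible strategies win, when \emph{all} one memory probabilistic strategies compete. We assume $2P<T+S<2R$, an error rate $\e$, and pairwise comparison with rare mutations and fixed selection strength in a population of size $N\to\infty$. The mutation law may be uniform, arcsine, or any law in a class containing both. If $2R>T+P$ and $\e=N^{-\eta}$ with $1/3<\eta<1$, the stationary distribution concentrates at WSLS. If $2R\le T+P$, $R-P<2(P-S)$ and $1/4<\eta<1/2$, it concentrates at the invincible Grim Trigger. Thus for $1/3<\eta<1/2$, cooperation in the donation game has a sharp threshold at benefit-to-cost ratio $2$. For Axelrod's payoffs and any small fixed $\e$, the distribution concentrates at the two invincible strategies Always Defect and Grim Trigger.
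\end{abstract}

\section{Introduction}
Iterated Prisoner's Dilemma is the standard model of cooperation between selfish agents who meet again and again. In every round each of two players chooses to Cooperate (C) or Defect (D), and they are paid as in Table~\ref{PD}.

\begin{table}[htbp]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & C & D\\ \hline
C & $(R,R)$ & $(S,T)$\\ \hline
D & $(T,S)$ & $(P,P)$\\ \hline
\end{tabular}
\caption{Prisoner's Dilemma}\label{PD}
\end{table}

Tit-For-Tat (TFT) won the tournaments of \citet{axelrod}. In the evolutionary simulations of \citet{ns92,ns93}, however, it only opened the way to cooperation, and among one memory strategies the usual winner was win-stay lose-shift. After \citet{pd} discovered extortionate strategies, \citet{hns} found by simulation that these too are catalysts and not outcomes in large populations. \citet{wl} studied the wider class of invincible strategies and characterized it, up to edge cases, by $p_4=0$ and $p_2+p_3\le1$ (see also the rival strategies of \citealp{hts}). They asked how these strategies behave under evolution, and argued from experiments that catalysis does not need extortion.

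The rigorous results behind this picture are of two kinds. The first kind concerns resistance to invasion. \citet{lorberbaum} showed that with a small error rate the one memory strategies that can be evolutionarily stable are Always Defect, Grim Trigger and WSLS, and \citet{sp} described robust cooperative strategies in the absence of errors. Such results do not say where a population spends its time. The second kind finds the long-run outcome for a short list of strategies. The closest to ours is that of \citet{ifn}, who obtained a threshold between Always Defect and WSLS among four strategies. \citet{thn} treat certain systems of two or three. For the whole four-dimensional space, as far as we know, the outcome has been studied only numerically \citep{hns,sp,baek,nowak26}.

In this paper we determine the outcome on the whole space, for rare mutations, large populations, and the ranges of payoffs and error rates stated in Theorem~\ref{main}. Invincible strategies turn out to have two roles. If $2R>T+P$ and the error rate is $N^{-\eta}$ with $1/3<\eta<1$, they provide an exit from mutual defection, and WSLS wins. If $2R\le T+P$, $R-P\le2(P-S)$ and the error rate is small and fixed, two of them take almost all of the population's time. The latter case includes the payoffs $(T,R,P,S)=(5,3,1,0)$ used by Axelrod and by Wang and Lin.

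The main step is a fact about the game with small errors. Starting from any one memory strategy, at most thirteen replacements, each by a strategy that weakly dominates its predecessor in their pairwise contest, lead to WSLS or to almost complete defection (Theorem~\ref{chain}, for the payoffs just listed). We then compare the cost of reaching a candidate winner with the cost of leaving it. This plan follows \citet{young} and \citet{ellison}. Their theorems concern finite state spaces, so for a continuum of strategies we need a separate drift estimate.

We first describe the model and collect facts about one memory strategies. Next we study the stationary distribution and prove the main result. The boundary of the strategy space is treated case by case after that.

\section{Background}
\subsection{Iterated Prisoner's Dilemma}
The game is repeated forever and a player's score is its average payoff in the limit. Throughout we assume
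\[
T>R>P>S,\qquad 2P<T+S<2R .
\]
One example is Axelrod's $(5,3,1,0)$. Another is the \emph{donation game} $(T,R,P,S)=(b,b-c,0,-c)$ with $b>c>0$.

Number the outcomes CC, CD, DC, DD as $1,2,3,4$, with a player's own action first. A one memory strategy intends to cooperate with probability $p^0_i$ after outcome $i$. Each action is flipped independently with probability $\e$, so the actual probability is $p_i=\e+(1-2\e)p^0_i$. We identify the strategy with
\[
\p=(p_1,p_2,p_3,p_4)\in K=[\e,\eb]^4,\qquad \eb=1-\e .
\]
We call $\p$ \emph{invincible} if its intended version satisfies the condition of \citet{wl}, that is, $p^0_4=0$ and $p^0_2+p^0_3\le1$, together with $p_2^0<1$, which excludes their edge cases. Of the four vertices
\[
\ALLD=(\e,\e,\e,\e),\quad \GRIM=(\eb,\e,\e,\e),\quad \TFT=(\eb,\e,\eb,\e),\quad \WSLS=(\eb,\e,\e,\eb),
\]
the first three are invincible. The score of $\p$ against $\q$ is written $s(\p,\q)$.

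\subsection{Evolution in IPD}
We use the rare-mutation process of \citet{in}, in the form simulated by \citet{hns} and \citet{sp}. All $N$ agents use a resident strategy $\p$. One mutant $\q$ is drawn from a law $\mu$ on $K$, and it either takes over or disappears before the next is drawn. When there are $j$ mutants, their payoff advantage is
\[
\Delta_j=\frac{(j-1)s(\q,\q)+(N-j)s(\q,\p)-j\,s(\p,\q)-(N-j-1)s(\p,\p)}{N-1}.
\]
Under pairwise comparison with a fixed selection strength $\beta>0$ \citep{tnp}, the mutant takes over with probability
\begin{equation}\label{rho}
\rho(\p,\q)=\Big(\sum_{k=0}^{N-1}\exp\Big(-\beta\sum_{j=1}^k\Delta_j\Big)\Big)^{-1}.
\end{equation}
The residents form a Markov chain on $K$. For each $N$ the function $\rho$ is bounded away from zero. By Doeblin's theorem the chain has a unique stationary distribution $\pi$, which gives the long-run time shares from every initial strategy. The \emph{mean payoff} is $\int s(\p,\p)\,\pi(d\p)$.

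We assume that the four intended probabilities of a mutant are independent with a fixed law $\nu$ on $[0,1]$. We also assume that, for some constant $C$, all intervals $I\subseteq[0,1]$ and all $t>0$,
\begin{equation}\label{nu}
\nu(I)\ge|I|/C,\qquad \nu[0,2t]\le C\nu[0,t],\qquad \nu[1-2t,1]\le C\nu[1-t,1].
\end{equation}
This holds for the uniform law, for the arcsine law, and for the mixture of a uniform law with atoms at $0$ and $1$ used by \citet{nowak26}.

The error rate may depend on $N$, and is always below a small threshold that depends only on the payoffs. The letters $C$ and $\gamma$ denote large and small positive constants that may change from line to line. They do not depend on $N$ or on the strategies being varied. They may depend on $\e$ only when $\e$ is held fixed. The same applies to $O(\cdot)$, and $f\asymp g$ means $\gamma g\le f\le Cg$.

\section{One Memory Strategies}
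Let $i'$ be outcome $i$ as the opponent sees it, so $1'=1$, $2'=3$, $3'=2$, $4'=4$. When $\p$ meets $\q$, the outcomes seen by $\p$ form a Markov chain whose matrix $\mathbf M(\p,\q)$ has $i$-th row
\[
\big(p_iq_{i'},\ p_i(1-q_{i'}),\ (1-p_i)q_{i'},\ (1-p_i)(1-q_{i'})\big).
\]
Let $\mathbf v(\p,\q)$ be its stationary vector and $\mathbf r=(R,S,T,P)$. Then $s(\p,\q)=\mathbf v(\p,\q)\cdot\mathbf r$, and $2P\le s(\p,\q)+s(\q,\p)\le2R$.

By the Markov chain tree formula \citep{fw}, each $v_i$ is a ratio of sums of products of three entries of $\mathbf M$. So if all the numbers $p_j,1-p_j,q_j,1-q_j$ change by factors $1+O(\tau)$ with $\tau$ small, then so does each $v_i$.

Computing the cooperation rate of $\p$ in two ways gives Akin's Lemma \citep{akin}:
\begin{equation}\label{akin}
\mathbf v(\p,\q)\cdot(p_1-1,\,p_2-1,\,p_3,\,p_4)=0 .
\end{equation}

The advantages of a mutant $\q$ over a resident $\p$, when the mutant is rare and when it is common, are
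\[
A(\p,\q)=s(\q,\p)-s(\p,\p),\qquad B(\p,\q)=s(\q,\q)-s(\p,\q)=-A(\q,\p).
\]
\begin{myDefinition}[Move]
We write $\p\to\q$, and call this a move, if $A(\p,\q)\ge0$ and $B(\p,\q)\ge0$.
\end{myDefinition}

\textbf{Equalizers.} Suppose $(e_1-1,e_2-1,e_3,e_4)=\phi(\kappa-R,\kappa-T,\kappa-S,\kappa-P)$ with $\phi>0$. By (\ref{akin}), every opponent of $\mathbf e$ scores $\kappa$ \citep{bns}, so $A(\mathbf e,\q)=0$ for all $\q$. We need two such strategies:
\begin{align*}
\mathbf e^{1}&=\Big(1-\eb\,\frac{2R-T-S}{T-S},\ \e,\ \eb,\ \eb\,\frac{T+S-2P}{T-S}\Big), & \kappa&=\frac{T+S}2,\\
\mathbf e^{2}&=\Big(\eb,\ \eb-\frac{T-R}{R-S},\ \eb,\ \eb-\frac{P-S}{R-S}\Big), & \kappa&=R-\e(R-S).
\end{align*}
Both lie in $K$ for small $\e$.

\textbf{The gain from cooperating.} The next lemma is the identity behind policy improvement \citep{howard}.

\begin{myLemma}\label{improve}
Let $\mathbf h$ solve $\mathbf h=\mathbf r-s(\y,\p)\mathbf 1+\mathbf M(\y,\p)\mathbf h$, and put $a(t)=t(h_1-h_3)+(1-t)(h_2-h_4)$. Then for every $\q$,
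\[
s(\q,\p)-s(\y,\p)=\sum_i v_i(\q,\p)\,(q_i-y_i)\,a(p_{i'}).
\]
\end{myLemma}
\begin{proof}
The $i$-th entry of $\mathbf M(\q,\p)\mathbf h-\mathbf M(\y,\p)\mathbf h$ is $(q_i-y_i)a(p_{i'})$. This vector equals $\mathbf M(\q,\p)\mathbf h-\mathbf h+\mathbf r-s(\y,\p)\mathbf 1$. Take its dot product with $\mathbf v(\q,\p)$.
\end{proof}

Unless stated otherwise we take $\y=\p$, and write $s=s(\p,\p)$, $H=h_3-h_4$ and $\alpha_i=\alpha_i(\p)=a(p_{i'})$. Thus
\begin{equation}\label{AB}
A(\p,\q)=\sum_iv_i(\q,\p)(q_i-p_i)\alpha_i(\p),\qquad
B(\p,\q)=\sum_iv_i(\p,\q)(q_i-p_i)\alpha_i(\q).
\end{equation}
The four numbers $\alpha_i$ are values of a single affine function $a$, and this is what makes the whole space tractable. The equation for $\mathbf h$ reads
\begin{align}
a(1)-p_1\alpha_1&=R-s-(1-p_1)H,\tag{E1}\\
a(0)-p_2\alpha_2&=S-s+p_3H,\tag{E2}\\
-p_3\alpha_3&=T-s-(1-p_2)H,\tag{E3}\\
-p_4\alpha_4&=P-s+p_4H.\tag{E4}
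\end{align}
Since the chain is irreducible, this is a nonsingular linear system in $a(0),a(1),H,s$. Subtracting gives
\begin{align}
a(1)-p_1\alpha_1+p_3\alpha_3&=-(T-R)+(p_1-p_2)H,\tag{E5}\\
a(0)-p_2\alpha_2+p_4\alpha_4&=-(P-S)+(p_3-p_4)H.\tag{E6}
\end{align}

Call a vertex $\z$ of $K$ \emph{strict} if $\alpha_i(\z)<0$ whenever $z_i=\e$ and $\alpha_i(\z)>0$ whenever $z_i=\eb$. By (\ref{AB}), then $A(\z,\q)<0$ for all $\q\ne\z$. Hence \emph{if $\z$ is a strict vertex or an equalizer, $A(\p,\z)\ge0$ already implies $\p\to\z$.} Part (a) below is known \citep{lorberbaum}, and we include the short computation.

\begin{myLemma}\label{strict}
(a) $\ALLD$ is strict. $\WSLS$ is strict if $2R>T+P$. $\GRIM$ is strict if $R-P\le2(P-S)$.

(b) If $\p$ is an equalizer, or if $p_1\le p_2$ and $p_3\le p_4$, then $\p\to\ALLD$.
\end{myLemma}
\begin{proof}
(a) For $\ALLD$ we can take $\mathbf h=\mathbf r$, so $a<0$ on $[0,1]$. For $\WSLS$ take $\mathbf h=(R+\omega,S,T,P+\omega)$ with $\omega=(1-2\e)(R-P)$. As $\e\to0$ we get $a(\eb)\to2R-T-P$ and $a(\e)\to S-R$. For $\GRIM$ take $\mathbf h=(R+\omega/(2\e),S,T,P)$. Then $a(\eb)\asymp1/\e$, and
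\[
a(\e)=\tfrac12(1-2\e)(R-P)-\e(T-R)-\eb(P-S)<0 .
\]
(b) Equalizers have $A(\p,\ALLD)=0$. In the other case apply Lemma~\ref{improve} with $\y=\ALLD$. A solution is $h_i=r_i+Gp_{i'}$, where
\[
G=\frac{\e(R-S)+\eb(T-P)}{1-\e(p_1-p_3)-\eb(p_2-p_4)}>0 .
\]
So $h_1<h_3$ and $h_2<h_4$. Taking $\q=\p$ gives $s(\p,\p)\le s(\ALLD,\p)$.
\end{proof}

\begin{myLemma}\label{degree}
When only $p_j$ varies, $\alpha_j(\p)$ has the sign of a polynomial in $p_j$ of degree at most two.
\end{myLemma}
\begin{proof}
In (E1)--(E4), treat $\alpha_j$ as a fifth unknown and add the equation $\alpha_j=a(p_{j'})$. Solve for $\alpha_j$ by Cramer's rule. The denominator never vanishes, so its sign is constant. In the numerator, the column containing the coefficient $p_j$ of $\alpha_j$ has been replaced by constants. After this, $p_j$ occurs in at most two rows, and affinely in each.
\end{proof}

\section{Evolution of Invincible Strategies}
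\subsection{Stationary Distribution}
For a resident $\p$ and a mutant $\q$, define
\[
\psi(t)=A\,\big(t-t^2/2\big)+B\,t^2/2,\qquad \Gamma(\p,\q)=\max_{0\le t\le1}\big(-\psi(t)\big).
\]
We call $\Gamma$ the \emph{barrier}. A move has barrier zero.

\begin{myLemma}\label{fix}
Let $d\ge0$ and $D>0$.
\begin{itemize}
\item[(a)] $\gamma N^{-1}e^{-\beta N\Gamma}\le\rho\le Ce^{-\beta N\Gamma}$.
\item[(b)] If $A,B\ge d$, then $\rho\ge\gamma d$. If $A,B\le-d+O(1/N)$, then $\rho\le CN^{-1}e^{-\beta Nd/2}$.
\item[(c)] If $A\le-d$ and $B\le D$, then $\Gamma\ge d^2/(2d+2D)$.
\item[(d)] If $A\ge-d$ and $A+B\ge D$, then $\Gamma\le d^2/(2D)$.
\end{itemize}
\end{myLemma}
\begin{proof}
We have $\Delta_j=(1-j/N)A+(j/N)B+O(1/N)$. So (\ref{rho}) gives $1/\rho\asymp\sum_{k<N}e^{-\beta N\psi(k/N)}$, which proves (a). In (b) we have $\psi(t)\ge dt$ in the first case, and we sum a geometric series. In the second case $\psi(t)\le-dt+O(1/N)$, and we use $\sum_{k<N}e^{\beta dk}\ge Ne^{\beta d(N-1)/2}$. For (c), evaluate $\psi(t)\le-dt+(d+D)t^2/2$ at $t=d/(d+D)$. For (d), write $\psi(t)=At(1-t)+(A+B)t^2/2\ge-dt+Dt^2/2$.
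\end{proof}

Small steps away from a strict vertex have arbitrarily small barriers, and a population could leave by taking many of them. The following definition lets us control this.

\begin{myDefinition}[Trap]
Let $\z$ be a strict vertex with $v_i(\z,\z)|\alpha_i(\z)|\le C$ for all $i$, and let $0<\sigma\le1$, possibly depending on $N$. Put
\[
\xi_i(\p)=|p_i-z_i|,\qquad U(\p)=\sigma^{-1}\sum_iv_i(\z,\z)\,|\alpha_i(\z)|\,\xi_i(\p).
\]
Then $\z$ is a trap of scale $\sigma$ if the following hold.
\begin{itemize}
\item[(T1)] If $U(\p),U(\q)\le\gamma$, then $A(\p,\q)=\sigma\big[U(\p)-U(\q)+O\big((U(\p)+U(\q))^2\big)\big]$.
\item[(T2)] For each small constant $u>0$ there is a constant $\gamma_u>0$ such that $U(\p)\le\gamma_u$ and $U(\q)\ge u$ imply $\Gamma(\p,\q)\ge\gamma_u\sigma$.
\end{itemize}
\end{myDefinition}
Since $B(\p,\q)=-A(\q,\p)$, the estimate (T1) also holds for $B$.

\begin{myTheorem}\label{conc}
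Let $\e\ge1/N$, let $\z$ be a trap of scale $\sigma$, and suppose that $n=N\sigma$ is at least a fixed positive power of $N$. Let $E\subseteq\{U>2n^{-1/2}\}$. Suppose that every $\p\in E$ is joined to $\z$ by a sequence of at most $15$ steps whose barriers sum to at most $\Gamma_0$, where $N\Gamma_0=o(\sqrt n)$. Then for large $N$, the set $E$ is contained in a set of $\pi$-measure at most $e^{-\gamma\sqrt n}$.
\end{myTheorem}
\begin{proof}
We use an exponential test function, as in the drift method of \citet{hajek}. Put
\[
\delta=n^{-1/2},\qquad\theta=\beta n/8,\qquad\Phi=\exp\big(\theta\min(U,2\delta)\big).
\]
Note that $\theta\delta=\beta\sqrt n/8$ grows faster than $\log N$. Let $J^+(\p)$ and $J^-(\p)$ be the integrals of the positive and negative parts of $\rho(\p,\q)(\Phi(\q)-\Phi(\p))$ with respect to $\mu(d\q)$. Stationarity gives $\int J^+d\pi=\int J^-d\pi$.

\textbf{Steps away from $\z$.} Let $U(\p)\le2\delta$ and $d=U(\q)-U(\p)\ge0$. If $U(\q)\le u$, then $(U(\p)+U(\q))^2\le2ud+32\delta^2$. Fix $u$ small. As $\sigma\delta^2=1/N$, (T1) gives $A,B\le-\sigma d/2+O(1/N)$. So $\rho\le CN^{-1}e^{-2\theta d}$ by Lemma~\ref{fix}(b), while $\Phi(\q)\le\Phi(\p)e^{\theta d}$. If $U(\q)>u$, then $\rho\le Ce^{-\beta\gamma_un}$ by (T2). Therefore
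\[
J^+(\p)\le C\Phi(\p)\Big[\frac{\mu(U\le4\delta)+e^{-2\theta\delta}}N+e^{2\theta\delta-\beta\gamma_un}\Big]\le\frac{C\,\Phi(\p)\,\mu(U\le4\delta)}N .
\]
The last step uses $\mu(U\le4\delta)\ge N^{-C}$, which follows from (\ref{nu}).

\textbf{Steps towards $\z$.} Let $\delta\le U(\p)\le2\delta$. If $U(\q)\le\delta/2$, then $A,B\ge\sigma\delta/4$, so $\rho\ge\gamma\sqrt n/N$. Also $\Phi(\q)\le\Phi(\p)/2$. Hence
\[
J^-(\p)\ge\gamma\sqrt n\,\Phi(\p)\,\mu(U\le\delta/2)/N .
\]
The set $\{U\le4\delta\}$ lies in a box with corner $\z$, and $\{U\le\delta/2\}$ contains the part in $K$ of this box shrunk by a factor $32$. So (\ref{nu}) gives $\mu(U\le4\delta)\le C\mu(U\le\delta/2)$, and $J^+(\p)\le J^-(\p)/2$ for large $N$. The same holds when $U(\p)>2\delta$, since then $J^+(\p)=0$. When $U(\p)<\delta$ we have $J^+(\p)\le Ce^{\theta\delta}$. Stationarity now yields
\begin{equation}\label{flux}
\int_{U\ge\delta}J^-\,d\pi\le Ce^{\theta\delta}.
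\end{equation}

\textbf{Following the sequence.} Let $Q(\x)$ be the set of points of $K$ within $N^{-3}$ of $\x$ in the maximum norm. Then $\mu(Q(\x))\ge\gamma N^{-12}$. Within such sets $\theta U$ varies by $O(N^{-2})$, and by the tree formula so do scores and barriers. By Lemma~\ref{fix}(a), from any point of $Q(\x)$ a mutant in $Q(\y)$ appears and takes over with probability at least $\gamma N^{-13}e^{-\beta N\Gamma(\x,\y)}$. In particular
\begin{equation}\label{step}
\pi(Q(\y))\ge\gamma N^{-13}e^{-\beta N\Gamma(\x,\y)}\,\pi(Q(\x)).
\end{equation}
Take $\p\in E$. Let $\y$ be the first member of its sequence with $U(\y)\le3\delta/2$, and let $\x$ be the member before it. If $U(\x)\le2\delta$, replace $\y$ by $\z$, noting that $\x\to\z$ by (T1). In both cases $U\ge\delta$ on $Q(\x)$, and $\Phi$ drops by at least $\frac12e^{3\theta\delta/2}$ from $Q(\x)$ to $Q(\y)$. Applying (\ref{step}) from $\p$ to $\x$, and then (\ref{flux}), we get
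\[
\pi(Q(\p))\le N^C\exp(\beta N\Gamma_0-\theta\delta/2)\le e^{-\gamma\sqrt n}.
\]
Finally, $E$ is covered by $O(N^{12})$ sets $Q(\p)$ with $\p\in E$.
\end{proof}

\begin{myTheorem}\label{traps}
(a) For fixed $\e$, every strict vertex is a trap of scale $1$.

(b) If $2R>T+P$ and $\e\to0$, then $\WSLS$ is a trap of scale $\e$, with $U\asymp\xi_1/\e+\xi_2+\xi_3+\xi_4$.

(c) If $R-P<2(P-S)$ and $\e\to0$, then $\GRIM$ is a trap of scale $\e^2$, with $U\asymp(\xi_1+\xi_4)/\e^2+(\xi_2+\xi_3)/\e$.
\end{myTheorem}
\begin{proof}
In each case we show that, when $W=U(\p)+U(\q)$ is small,
\begin{equation}\label{rel}
\alpha_i(\p)=\alpha_i(\z)\big(1+O(U(\p))\big),\qquad v_i(\q,\p)=v_i(\z,\z)\big(1+O(W)\big).
\end{equation}
For small $U(\p)$ and any $\q$, the first estimate turns (\ref{AB}) into
\begin{equation}\label{near}
A(\p,\q)=\sum_iv_i(\q,\p)\,|\alpha_i(\p)|\,\big(\xi_i(\p)-\xi_i(\q)\big),
\end{equation}
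and (T1) follows from (\ref{rel}) and (\ref{near}). In checking (T2), we write $v_i=v_i(\q,\p)$, assume $U(\q)\ge u$, and take $U(\p)$ small in terms of $u$. Constants with subscript $u$ may depend on $u$.

\textbf{(a)} Here (\ref{rel}) holds by smoothness. Since $A(\z,\q)<0$ for $\q\ne\z$, compactness and Lemma~\ref{fix}(c) give (T2).

\textbf{(b)} At $\p=(1,0,0,1)$ the system (E1)--(E4) is still nonsingular, with $a(1)=2R-T-P$ and $a(0)=S-R$. So the $\alpha_i$ are smooth and nonzero near this point. Also $\mathbf v(\z,\z)\asymp(1,\e,\e,\e)$. This gives the form of $U$ and the first half of (\ref{rel}).

Let $\mathbf M'$ be $\mathbf M(\q,\p)$ restricted to the outcomes $2,3,4$. Then
\[
(v_2,v_3,v_4)/v_1=(M_{12},M_{13},M_{14})(\mathbf I-\mathbf M')^{-1}.
\]
The first factor is $O(\e)$ and is within $O(\e W)$ of its value at $\p=\q=\z$. The second is smooth near $\p=\q=(1,0,0,1)$, where $\mathbf M'$ is nilpotent. This gives the second half of (\ref{rel}).

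For (T2), put $\ell=\sum_iv_i\xi_i(\q)$. Two rounds in which both players follow error-free WSLS end in CC, whatever came before. Hence
\[
1-v_1\le2\Big(2\e+\ell+\sum_iv_i\xi_{i'}(\p)\Big).
\]
Both $\sum_iv_i\xi_{i'}(\p)$ and $\sum_iv_i\xi_i(\p)$ are at most $CU(\p)(\e+1-v_1)$. So $1-v_1\le C(\e+\ell)$, and
\[
A\le-\gamma\ell+CU(\p)(\e+\ell),\qquad B\le R-s(\p,\q)\le C(\e+\ell).
\]
Suppose $\ell/\e$ is below a small constant. Then $v_1\ge1/2$, so $\xi_1(\q)\le2\ell$. Errors made after CC give $v_2,v_3\ge\e/4$, so $\xi_2(\q),\xi_3(\q)\le4\ell/\e$. Then $v_4\ge v_2(1-q_2)(1-p_3)\ge\gamma\e$, so $\xi_4(\q)\le C\ell/\e$. Thus $u\le U(\q)\le C\ell/\e$.

In all cases, therefore, $\e\le C_u\ell$. It follows that $A\le-\gamma\ell$ and $B\le C_u\ell$. Lemma~\ref{fix}(c) gives $\Gamma\ge\gamma_u\e$.

\textbf{(c)} Substitute $1-p_1=\e y_1$ and $p_i=\e y_i$ for $i\ge2$ in (E1)--(E4), and use $\e a(1)$ as an unknown in place of $a(1)$. The coefficients are polynomials in $\e$ and the $y_i$. At $\e=0$ the system is nonsingular, with solution
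\[
s=P,\qquad H=T-P,\qquad a(0)=S-P,\qquad \e a(1)=(R-P)/(2y_1).
\]
So $\e\alpha_1,\alpha_2,\alpha_3,\alpha_4$ are smooth near the point $\e=0$, $y_1=\dots=y_4=1$. At this point the first equals $(R-P)/2$, and the others equal $(R-P)/2-(P-S)<0$. In self-play of $\GRIM$ we have $v_1=\e/2$ and $v_2=v_3=\e\eb$, which gives the form of $U$. In particular $\xi_i\le C\e U$. So (\ref{rel}) follows from smoothness and the tree formula.

For (T2), put $\ell=v_1\xi_1(\q)/\e+\sum_{i\ge2}v_i\xi_i(\q)$. We have $p_i\le2\e$ for $i\ge2$, and $\sum_{i\ge2}v_iq_i\le\e+\ell$. So the flow into CC is at most $2\e(\e+\ell)$, while the flow out is at least $\e v_1$. Hence $v_1\le2(\e+\ell)$, and
\[
1-v_4\le v_1+(\e+\ell)+2\e\le5(\e+\ell).
\]
By (\ref{near}), $A\le-\gamma\ell+C\e\,U(\p)(\e+\ell)$.

Suppose $\ell/\e$ is below a small constant. Then $v_4\ge1/2$, so $\xi_4(\q)\le2\ell$. Errors made after DD give $v_2,v_3\ge\e/4$ and $v_1\ge\e^2/(6\e+2\xi_1(\q))$. Therefore
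\[
\xi_1(\q),\ \xi_4(\q)\le C\ell,\qquad\xi_2(\q),\ \xi_3(\q)\le4\ell/\e .
\]
Thus $u\le U(\q)\le C\ell/\e^2$.

To bound $B$ in this situation, put $\tau=\e+4\ell/\e$, so that $q_2,q_3,q_4\le\tau$. In self-play of $\q$, the difference $h_i-h_4$ is the expected sum of $r_j-s(\q,\q)$ over the outcomes $j$ visited before DD is first reached from $i$. From every outcome, DD is reached within two rounds with probability at least $\gamma\e$. From CD or DC, the next outcome is DD with probability at least $1/2$ and CC with probability at most $\tau^2$. So the function $a$ of $\q$ satisfies
\[
|a(1)|\le C/\e,\qquad|a(0)|\le C(1+\tau^2/\e)\le C\tau/\e .
\]
Hence $|\alpha_1(\q)|\le C/\e$, and $|\alpha_i(\q)|\le C\tau/\e$ for $i\ge2$. Moreover $|q_i-p_i|$ is at most $C\e\tau$ for $i=1,4$ and at most $C\tau$ for $i=2,3$, and $v_i(\p,\q)\le C\e$ for $i\le3$. Now (\ref{AB}) gives $B\le C\tau^2\le C_u\ell^2/\e^2$.

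We have shown that $\e^2\le C_u\ell$ and $B\le C_u\ell^2/\e^2$ when $\ell/\e$ is small, and both bounds are trivial otherwise. So $A\le-\gamma\ell$ and $\ell\le C_u\ell^2/\e^2$. Lemma~\ref{fix}(c) gives $\Gamma\ge\gamma_u\e^2$.
\end{proof}

\subsection{Invincible Strategies}
Call $\p$ \emph{defecting} if $s(\p,\p)\le P+\e(T-S)$. Direct calculation shows that $\ALLD$ is defecting, and that $\GRIM$ is defecting when $R-P\le2(P-S)$. The barrier from $\ALLD$ directly to $\WSLS$ is of order one, because $A$ tends to $(S-P)/2$. An invincible mutant can do much better.

\begin{myTheorem}\label{catalyst}
Let $\q$ be invincible, with its intended version fixed, and suppose that $s(\q,\q)-P$ stays bounded away from zero as $\e\to0$. Then $\Gamma(\p,\q)=O(\e^2)$ for every defecting $\p$. This applies to $\q=\TFT$. Moreover $\TFT\to\WSLS$ if $2R>T+P$.
\end{myTheorem}
\begin{proof}
Invincibility gives $q_4=\e$, $q_3\le1-q_2$ and $1-q_2\ge\gamma$. With $\mathbf v=\mathbf v(\q,\p)$, Akin's Lemma gives $(1-q_2)v_2\le(1-q_2)v_3+\e$. So
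\[
s(\q,\p)-s(\p,\q)=(T-S)(v_3-v_2)\ge-C\e .
\]
The two scores sum to at least $2P$, so $s(\q,\p)\ge P-C\e$ and $A\ge-C\e$. Also $A+B\ge s(\q,\q)-P-C\e\ge\gamma$. Now apply Lemma~\ref{fix}(d).

Without errors, both TFT against TFT and WSLS against TFT permute the four outcomes. With errors, both matrices are doubly stochastic. Hence
\[
s(\TFT,\TFT)=s(\WSLS,\TFT)=(T+R+P+S)/4>P .
\]
In particular $A(\TFT,\WSLS)=0$, and $\WSLS$ is strict if $2R>T+P$.
\end{proof}

It remains to bring an arbitrary strategy to one of the few we have studied. Call coordinate $i$ of $\p$ \emph{interior} if $\e<p_i<\eb$. Call $\p$ a \emph{rest point} if $\alpha_i(\p)=0$ for every interior coordinate.

Let $X\subseteq K$ be a box, that is, a product of closed intervals that may be single points. By Brouwer's theorem, the map sending $\q$ to the point of $X$ nearest to $\q+\boldsymbol\alpha(\q)$ has a fixed point. It satisfies $(x_i-q_i)\alpha_i(\q)\le0$ for all $\x\in X$ and all $i$. We call any $\q\in X$ with this property an \emph{equilibrium of $X$}. Call $X$ \emph{admissible at $\p$} if $\p\in X$ and $(x_i-p_i)\alpha_i(\p)\ge0$ for all $\x\in X$ and all $i$. By (\ref{AB}),
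\begin{equation}\label{box}
\p\to\q\quad\text{whenever $\q$ is an equilibrium of a box admissible at $\p$.}
\end{equation}

\begin{myLemma}\label{rest}
From every $\p\in K$, at most ten moves lead to a rest point.
\end{myLemma}
\begin{proof}
Let $F$ be the set of interior coordinates. We show that at most $|F|$ moves lead to a rest point or to a point with fewer interior coordinates. The total is then at most $4+3+2+1$.

List the elements of $F$ in the order $2,1,4,3$ if $2\in F$, and in the order $3,1,4$ otherwise. Suppose that the current point $\p$ has $\alpha_j=0$ for all $j$ in an initial part $J$ of the list, and let $i$ be the next element. If $\alpha_i(\p)=0$, add $i$ to $J$. Otherwise form a box as follows. The coordinates in $J$ range over $[\e,\eb]$, coordinate $i$ ranges from $p_i$ to the boundary in the direction of $\alpha_i(\p)$, and the others are fixed. This box is admissible at $\p$. Let $\q$ be an equilibrium of it.

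If $\q$ has fewer interior coordinates, move to it and stop. If not, then $\alpha_j(\q)=0$ for $j\in J$. If also $\alpha_i(\q)=0$, move to $\q$ and add $i$ to $J$.

In the remaining case $q_i=p_i$, and $\alpha_i(\q)$ and $\alpha_i(\p)$ have opposite signs. So $\q\ne\p$, and they differ only in $J$. We claim that they differ only in the first coordinate $j$ of the list. This is clear if $|J|=1$. If $|J|\ge2$, our order ensures that $j\in\{2,3\}$, that $j'\notin J$, and that every other $k\in J$ is $1$ or $4$. The function $a$ of $\p$ is not identically zero, so $\alpha_k=\alpha_j=0$ forces $p_k=p_{j'}$. The same holds for $\q$. Hence $q_k=q_{j'}=p_{j'}=p_k$, as claimed.

Thus $\alpha_j$ has two distinct interior zeros on the segment of $K$ through $\p$ in direction $j$. By Lemma~\ref{degree}, it cannot be both positive at the lower end and negative at the upper end. So one end is an equilibrium of this segment. The segment is admissible at $\p$, and moving to that end reduces the number of interior coordinates.
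\end{proof}

\begin{myTheorem}\label{chain}
Let $\p\in K$ be arbitrary.

(a) If $2R>T+P$, at most $13$ moves lead from $\p$ to $\WSLS$ or to a defecting strategy.

(b) If $2R\le T+P$ and $R-P\le2(P-S)$, at most $13$ moves lead from $\p$ to $\ALLD$ or $\GRIM$.
\end{myTheorem}
\begin{proof}
By Lemma~\ref{rest}, it is enough to show that three moves suffice from a rest point. This is done in Section~\ref{edge}.
\end{proof}

We can now prove the main result.

\begin{myTheorem}\label{main}
Assume $T>R>P>S$ and $2P<T+S<2R$. Fix $\beta>0$ and a mutation law satisfying (\ref{nu}). The following hold for all large $N$.
\begin{itemize}
\item[(i)] Let $2R>T+P$, and let $\e=N^{-\eta}$ with $1/3<\eta<1$. Then
\[
\pi\big(\|\p-\WSLS\|>C(N\e)^{-1/2}\big)\le e^{-\gamma\sqrt{N\e}},
\]
and the mean payoff is $R-O(\e)$.
\item[(ii)] Let $2R\le T+P$ and $R-P<2(P-S)$, and let $\e=N^{-\eta}$ with $1/4<\eta<1/2$. Then
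\[
\pi\big(\|\p-\GRIM\|>CN^{-1/2}\big)\le e^{-\gamma\e\sqrt N},
\]
and the mean payoff is $P+O(\e)$.
\item[(iii)] Let $2R\le T+P$ and $R-P\le2(P-S)$, and let $\e>0$ be fixed and small enough. Then
\[
\pi\big(\min(\|\p-\ALLD\|,\|\p-\GRIM\|)>CN^{-1/2}\big)\le e^{-\gamma\sqrt N},
\]
and the mean payoff is at most $P+\e(T-S)+o(1)$.
\end{itemize}
\end{myTheorem}
\begin{proof}
\textbf{(i)} By Theorem~\ref{chain}(a), every strategy is joined by moves to $\WSLS$ or to a defecting strategy. In the second case, continue to $\TFT$ and then to $\WSLS$. This takes at most $15$ steps in all, and by Theorem~\ref{catalyst} the total barrier is $O(\e^2)$. We have $n=N\e=N^{1-\eta}$, and $N\e^2=o(\sqrt n)$ because $\eta>1/3$. Theorems~\ref{conc} and~\ref{traps}(b) give $\pi(U>2n^{-1/2})\le e^{-\gamma\sqrt n}$. On the complement, $\|\p-\WSLS\|\le Cn^{-1/2}$, and $s(\p,\p)=R-O(\e)$ by (\ref{rel}).

\textbf{(ii)} By Theorem~\ref{chain}(b), every strategy is joined by moves to $\ALLD$ or $\GRIM$. These two differ only in coordinate $1$, and $v_1\asymp\e^2$ when they meet. Since $\alpha_1(\ALLD)=O(1)$ and $\alpha_1(\GRIM)\asymp1/\e$, (\ref{AB}) gives $A\ge-C\e^2$ and $B\ge\gamma\e$ for the step from $\ALLD$ to $\GRIM$. Its barrier is $O(\e^3)$ by Lemma~\ref{fix}(d). We have $n=N\e^2=N^{1-2\eta}$, and $N\e^3=o(\sqrt n)$ because $\eta>1/4$. Apply Theorems~\ref{conc} and~\ref{traps}(c). On $\{U\le2n^{-1/2}\}$ we have $\xi_i\le C\e n^{-1/2}=CN^{-1/2}$, and $s(\p,\p)=P+O(\e)$ by (\ref{rel}).

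\textbf{(iii)} Both $\ALLD$ and $\GRIM$ are traps of scale $1$. Apply Theorem~\ref{conc} to each, with $\Gamma_0=0$, taking for $E$ the strategies at distance more than $CN^{-1/2}$ that reach it in at most $13$ moves. By Theorem~\ref{chain}(b), the two sets cover the event in question. The payoff bound holds because both vertices are defecting.
\end{proof}

\begin{myCorollary}
In the donation game with $\e=N^{-\eta}$ and $1/3<\eta<1/2$, the long-run cooperation rate tends to $1$ if $b>2c$ and to $0$ if $b\le2c$. The limiting strategy is win-stay lose-shift in the first case and Grim Trigger in the second.
\end{myCorollary}
\begin{proof}
Here $2R>T+P$ means $b>2c$, and $R-P<2(P-S)$ means $b<3c$. The mean payoff is $b-c$ times the cooperation rate.
\end{proof}

Axelrod's payoffs satisfy both conditions of part (iii) with equality. So in that game, with a small fixed error rate, a large enough population spends almost all of its time next to an invincible strategy.

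\subsection{Edge Cases}\label{edge}
We now finish the proof of Theorem~\ref{chain}. Let $\p$ be a rest point, and put $a_-=a(\e)$ and $a_+=a(\eb)$. Each inequality $A\ge0$ below is checked term by term in (\ref{AB}). We begin with three observations.

First, if $(p_2,p_3)=(\eb,\e)$, then $\p\to\ALLD$ by Lemma~\ref{strict}(b). We exclude this from now on.

Second, suppose $p_i=\e$ and $\alpha_i>0$. Let coordinate $i$ and all interior coordinates range over $[\e,\eb]$, and fix the others. By (\ref{box}) we can move to an equilibrium $\q$ of this box. It is again a rest point, the fixed coordinates are unchanged, and it does not have both $q_i=\e$ and $\alpha_i(\q)>0$. We call this move \emph{releasing coordinate $i$}.

Third, suppose that $a_-$ and $a_+$ have strictly opposite signs, and let $t\in(\e,\eb)$ be the zero of $a$. Then $p_1,p_4\in\{\e,t,\eb\}$. If one of the coordinates $2,3$ is interior, the other equals $t$, and so both do. Hence either $p_2=p_3\in\{\e,t,\eb\}$ or $(p_2,p_3)=(\e,\eb)$.

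\medskip\noindent\textbf{Case 1.} $a_-\le0$ and $a_+\le0$. All $\alpha_i\le0$, so $\p\to\ALLD$.

\medskip\noindent\textbf{Case 2.} $a_->0>a_+$. For $p\in\{\e,t,\eb\}$ and any $x\in[\e,\eb]$ we have $(x-p)a(p)\ge0$. If $p_2=p_3$, then $\alpha_i=a(p_i)$ for all $i$, so $\p\to\ALLD$. If $(p_2,p_3)=(\e,\eb)$, then $\p$ agrees with $\mathbf e^1$ in these two coordinates, so $\p\to\mathbf e^1\to\ALLD$.

\medskip\noindent\textbf{Case 3.} $a_-\ge0$ and $a_+\ge0$, not both zero, and $p_2\ne\eb$. Here $a>0$ on $(\e,\eb)$, so $p_4\in\{\e,\eb\}$. By (E3), $H>0$. Either $p_2=\e$ or $\alpha_2=0$, so $p_2\alpha_2\le\e(a_-+a_+)$. If $p_4=\eb$, the right side of (E6) is negative, while its left side is at least
\[
\frac{\eb a_--\e a_+}{1-2\e}-\e(a_-+a_+)+\eb a_+\ge0
\]
for $\e\le1/4$. So $p_4=\e$. As $\mathbf e^2$ has coordinates $1$ and $3$ equal to $\eb$, every term of $A(\p,\mathbf e^2)$ is nonnegative. Thus $\p\to\mathbf e^2\to\ALLD$.

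\medskip\noindent\textbf{Case 4.} $a_-<0<a_+$ and $p_2=\eb$. Then $p_3=\eb$, so $p_3\alpha_3=\eb a_+\ge p_1\alpha_1$, and $H>0$ by (E3). The left side of (E5) is positive and its right side is negative. So this case does not occur.

\medskip\noindent\textbf{Case 5.} $a_-\ge0$ and $a_+\ge0$, not both zero, and $p_2=\eb$. As in Case 3, $p_4\in\{\e,\eb\}$ and $H>0$. Either $p_3=\eb$, or coordinate $3$ is interior and $\alpha_3=a_+=0$. In both situations $p_3\alpha_3=\eb a_+$. If $a$ were nondecreasing, (E5) would fail as in Case 4. So $a$ is decreasing, and the left side of (E6) is positive. This forces $p_4<p_3$, so $p_4=\e$ and $\alpha_4=a_->0$.

Release coordinate $4$. The new rest point $\q$ has $q_2=\eb$. If $q_3=\e$, the first observation applies. Otherwise $\q$ is not in Case 5, by what we have just shown. So it is in Case 1, or in Case 2 with $q_2=q_3$. In all of these situations $\p\to\q\to\ALLD$.

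\medskip\noindent\textbf{Case 6.} $a_-<0<a_+$ and $p_2=p_3\in\{\e,t\}$. Any vertex $\z$ that agrees with $\p$ in the non-interior coordinates has $A(\p,\z)=0$. If $p_1=\e$, then $\p\to\ALLD$: this follows from the last remark if $p_4\ne\eb$, and from Lemma~\ref{strict}(b) if $p_4=\eb$. So assume $p_1\in\{t,\eb\}$. Subtracting (E2) from (E3) gives
\begin{equation}\label{H}
H=T-S+a(0)<T-S .
\end{equation}

Suppose $2R>T+P$. If $p_4\ne\e$, then $\p\to\WSLS$. If $p_4=\e$, then (E4) and (\ref{H}) give $s-P=\e(H+a_-)<\e(T-S)$, so $\p$ is defecting.

Suppose $2R\le T+P$ and $R-P\le2(P-S)$. If $p_4\ne\eb$, then $\p\to\GRIM$. We show that $p_4=\eb$ is impossible. First, $H>0$. This follows from (E3) if $\alpha_3=0$. Otherwise $p_2=p_3=\e$ and $\alpha_3\ge a(0)$, so (E3) and (\ref{H}) give
\[
(1-2\e)H\ge T-R-\e(T-S)>0 .
\]
Let $\lambda=a(1)-a(0)>0$. Then $-p_3\alpha_3\le-\e a(0)<\e\lambda$. If $p_4=\eb$, adding (E3) and (E4) gives
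\[
T+P-2s=(\e-p_2)H-p_3\alpha_3-\eb a_+<\e\lambda .
\]
Since $\alpha_1\ge0$, (E1) gives $R-s>a(1)-a(p_1)\ge\e\lambda$. Hence $T+P-2s<2(R-s)$, which contradicts $2R\le T+P$.

\medskip\noindent\textbf{Case 7.} $a_-<0<a_+$ and $(p_2,p_3)=(\e,\eb)$. Here $p_2=\e$ and $\alpha_2=a_+>0$. Releasing coordinate $2$ gives a rest point that is not in Case 7.

\medskip
The cases are exhaustive. Cases 1--6 take at most two moves and Case 7 takes one more. Since $\ALLD$ is defecting, this proves both parts of Theorem~\ref{chain}. \qed

\section{Conclusion and Future Work}
Starting from the question of \citet{wl} on the evolutionary behavior of invincible strategies, we found the long-run outcome of rare-mutation evolution among all one memory strategies, for the payoffs and error rates of Theorem~\ref{main}. The limiting statements are the same for every selection strength and for every mutation law satisfying (\ref{nu}).

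The proof also explains why an invincible strategy can be a catalyst. It loses only $O(\e)$ to a defecting resident, so if it does well against itself, its barrier is $O(\e^2)$. When $2R>T+P$, a large step away from WSLS has a barrier of order at least $\e$. We do not claim that invincible strategies are the only catalysts. Nor does Theorem~\ref{catalyst} cover the strategy $(0.9,0.7,0.2,0)$ tested by Wang and Lin, which scores $P+O(\e)$ against itself in the infinitely repeated game.

Several cases remain open. We have not treated games with $2R\le T+P$ and $R-P>2(P-S)$, where neither WSLS nor Grim Trigger is strict for small $\e$. For $2R>T+P$ we do not know the outcome when $\e$ is fixed and $N\to\infty$. Our results are asymptotic, and we have not estimated how large $N$ must be. It would also be interesting to know whether short chains of moves exist for longer memory, and whether the same outcomes persist at the higher mutation rates studied by \citet{thn} and \citet{nowak26}.

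\begin{thebibliography}{99}
\bibitem[Akin(2012)]{akin} Akin, E. 2012. The iterated prisoner's dilemma: Good strategies and their dynamics. arXiv:1211.0969.
\bibitem[Axelrod(1984)]{axelrod} Axelrod, R. 1984. \emph{The Evolution of Cooperation}. Basic Books.
\bibitem[Baek et~al.(2016)]{baek} Baek, S. K.; Jeong, H.-C.; Hilbe, C.; and Nowak, M. A. 2016. Comparing reactive and memory-one strategies of direct reciprocity. \emph{Scientific Reports} 6:25676.
\bibitem[Boerlijst et~al.(1997)]{bns} Boerlijst, M. C.; Nowak, M. A.; and Sigmund, K. 1997. Equal pay for all prisoners. \emph{American Mathematical Monthly} 104:303--307.
\bibitem[Ellison(2000)]{ellison} Ellison, G. 2000. Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution. \emph{Review of Economic Studies} 67:17--45.
\bibitem[Freidlin and Wentzell(1984)]{fw} Freidlin, M. I., and Wentzell, A. D. 1984. \emph{Random Perturbations of Dynamical Systems}. Springer.
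\bibitem[Hajek(1982)]{hajek} Hajek, B. 1982. Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability} 14:502--525.
\bibitem[Hilbe et~al.(2013)]{hns} Hilbe, C.; Nowak, M. A.; and Sigmund, K. 2013. Evolution of extortion in iterated prisoner's dilemma games. \emph{PNAS} 110:6913--6918.
\bibitem[Hilbe et~al.(2015)]{hts} Hilbe, C.; Traulsen, A.; and Sigmund, K. 2015. Partners or rivals? Strategies for the iterated prisoner's dilemma. \emph{Games and Economic Behavior} 92:41--52.
\bibitem[Howard(1960)]{howard} Howard, R. A. 1960. \emph{Dynamic Programming and Markov Processes}. MIT Press.
\bibitem[Imhof et~al.(2007)]{ifn} Imhof, L. A.; Fudenberg, D.; and Nowak, M. A. 2007. Tit-for-tat or win-stay, lose-shift? \emph{Journal of Theoretical Biology} 247:574--580.
\bibitem[Imhof and Nowak(2010)]{in} Imhof, L. A., and Nowak, M. A. 2010. Stochastic evolutionary dynamics of direct reciprocity. \emph{Proceedings of the Royal Society B} 277:463--468.
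\bibitem[Lorberbaum et~al.(2002)]{lorberbaum} Lorberbaum, J. P.; Bohning, D. E.; Shastri, A.; and Sine, L. E. 2002. Are there really no evolutionarily stable strategies in the iterated prisoner's dilemma? \emph{Journal of Theoretical Biology} 214:155--169.
\bibitem[Nowak(2026)]{nowak26} Nowak, M. A. 2026. Simple evolution drives direct reciprocity to maximum payoff in social dilemmas. arXiv:2608.06147.
\bibitem[Nowak and Sigmund(1992)]{ns92} Nowak, M. A., and Sigmund, K. 1992. Tit for tat in heterogeneous populations. \emph{Nature} 355:250--253.
\bibitem[Nowak and Sigmund(1993)]{ns93} Nowak, M. A., and Sigmund, K. 1993. A strategy of win-stay, lose-shift that outperforms tit-for-tat in the prisoner's dilemma game. \emph{Nature} 364:56--58.
\bibitem[Press and Dyson(2012)]{pd} Press, W. H., and Dyson, F. J. 2012. Iterated prisoner's dilemma contains strategies that dominate any evolutionary opponent. \emph{PNAS} 109:10409--10413.
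\bibitem[Stewart and Plotkin(2013)]{sp} Stewart, A. J., and Plotkin, J. B. 2013. From extortion to generosity, evolution in the iterated prisoner's dilemma. \emph{PNAS} 110:15348--15353.
\bibitem[Tkadlec et~al.(2023)]{thn} Tkadlec, J.; Hilbe, C.; and Nowak, M. A. 2023. Mutation enhances cooperation in direct reciprocity. \emph{PNAS} 120:e2221080120.
\bibitem[Traulsen et~al.(2006)]{tnp} Traulsen, A.; Nowak, M. A.; and Pacheco, J. M. 2006. Stochastic dynamics of invasion and fixation. \emph{Physical Review E} 74:011909.
\bibitem[Wang and Lin(2017)]{wl} Wang, S., and Lin, F. 2017. Invincible strategies of iterated prisoner's dilemma. arXiv:1712.06488.
\bibitem[Young(1993)]{young} Young, H. P. 1993. The evolution of conventions. \emph{Econometrica} 61:57--84.
\end{thebibliography}

\end{document}
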